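# A Wilks Theorem for Large-Scale Mixtures with Known Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies inference on the weights of a mixture of known distributions, which is a linear system with one equation for each point of the sample space. We show that a perturbed quadratic version of the likelihood ratio may be compared with a $\chi^2_{2\hat m}$ quantile, where $\hat m$ is the number of components in a randomly perturbed refit of the maximum likelihood estimator. The resulting confidence region is convex, never empty, and asymptotically valid for the identified set. The model must be correctly specified, and the influence of single observations must be small relative to a power of the model's local complexity. These conditions do not involve the number of equations, which may be infinite. We verify them, uniformly over all grids and weights, for a mixed logit with bounded coefficients and uniform prices and for normal mixtures with bounded means. No smaller nondecreasing function of $\hat m$ is valid in general, and a refinement of the region is asymptotically exact whenever $\hat m$ diverges.

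**Keywords:** mixture models, nonparametric maximum likelihood, Wilks' theorem, random coefficients, partial identification, uniform inference.

## 1 Introduction

Let $\{Z_i\}_{i=1}^n$ be an i.i.d. sample from a distribution $P$ whose density has the form
$$f_x\equiv\sum_{h=1}^d x_hf_h,\qquad x\in\mathbb X\equiv\Big\{x\in\mathbf R^d_+:\sum_h x_h=1\Big\},\tag{1}$$
where the densities $f_1,\dots,f_d$ of the $d$ "types" are known. This paper concerns confidence regions for the identified set $\mathbb X^\star(P)$ of weights that generate $P$, and the associated tests of
$$\mathsf H_0:\ \mathbb X^\star(P)\cap\mathbb X_0\neq\emptyset\tag{2}$$
for a given closed set $\mathbb X_0\subseteq\mathbb X$. The leading case is $\mathbb X_0=\{x:a'x=\gamma\}$, where $a'x$ is a counterfactual.

When $Z$ takes finitely many values, (2) says that a system $\beta(P)=Ax$ of $p$ equations with known coefficients has a non-negative solution. Fang, Santos, Shaikh and Torgovitsky (2023), henceforth FSST, test this hypothesis for arbitrary $d$ and obtain confidence intervals by test inversion. Their theory requires $p^2/n\to0$ up to logarithms, an anti-concentration condition, and a vanishing tuning parameter. Their mixed logit simulations keep $p/n$ at or below about $0.01$. Continuous prices or outcomes correspond to $p=\infty$.

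We show that the critical value for (2) can depend on the number of types that the fit uses, and on nothing else. Compute the maximum likelihood estimator, refit it once by least squares after adding a little Gaussian noise, and let $\hat m$ count the types in the refit. Our main result, Theorem 4.2, states that the associated likelihood ratio statistic may be compared with a $\chi^2_{2\hat m}$ quantile. This rule is the smallest valid nondecreasing function of $\hat m$ (Theorem 4.3). A refinement has asymptotically exact coverage when $\hat m$ diverges. After a slight inflation, the rule also applies to the ordinary likelihood ratio, with an error that vanishes with the noise level (Corollary 4.1).

The results assume that (1) holds and that likelihood ratios near $P$ are uniformly close to one, at a rate governed by the local complexity of the model. The true weights need not be identified, sparse, or bounded away from zero. For FSST's mixed logit design we verify the assumptions with no restriction on $p$, $d$, or the weights. There, the excess length of our intervals is within a factor $O_P(\sqrt{\log n})$ of a lower bound, simultaneously for all counterfactuals. Unlike FSST's test, ours maintains (1) and is not designed to detect its failure. Because our intervals are simultaneous, they can be conservative for a single counterfactual.

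The main difficulty is that $\hat m$ is an integer which can change under arbitrarily small changes in the data. Couplings and central limit theorems for maxima therefore do not directly describe its distribution. We use a change of variables that expresses its generating function through the optimal values of other concave programs. Those values are stable, and their distribution can be approximated without reference to $p$.

Our work belongs to the literature on likelihood ratios for mixtures. Hartigan (1985) showed that the classical Wilks theorem fails. Liu and Shao (2003) and Azaïs, Gassiat and Mercadier (2009) obtain limits, generally not pivotal, at a fixed null distribution. Zhang and Volgushev (2025, 2026) show for bounded normal and Poisson mixtures that the statistic is tight when the true mixing distribution is finitely supported and diverges otherwise. We know of no earlier calibration that is uniform across these regimes for normal mixtures, or that applies to general kernels. Valid regions can be built from other statistics, such as split likelihood ratios (Wasserman, Ramdas and Balakrishnan, 2020) or bands for the marginal distribution (Ignatiadis and Wager, 2022). Polyanskiy and Wu (2020) bound the number of fitted types in one-dimensional exponential families.

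Other tests for linear systems include Kitamura and Stoye (2018), Andrews, Roth and Pakes (2023), Bai et al. (2026), and Budanova and Mbakop (2026). Al Mohamad et al. (2020) and Cox and Shi (2023) use data-dependent degrees of freedom against an unrestricted alternative. They count binding restrictions, so their count grows with $p$. Susko (2013) counts free parameters at a given boundary point. For Gaussian regression, Bellec (2021) builds shape-restricted confidence balls from the number of fitted pieces. Batlle et al. (2023) show that a $\chi^2_1$ cutoff is invalid under non-negativity constraints, and Batlle et al. (2025) study simultaneous calibration.

Section 2 gives examples, and Section 3 establishes two identities for projections onto polytopes. Section 4 presents the test and the main results, whose assumptions are verified in Section 5. The Appendix proves the results of Section 3, and the Supplemental Appendix proves the rest.

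## 2 Applications

Only ratios of densities enter our procedure. The dominating measure may therefore include the unknown distribution of covariates that are independent of type.

**Example 2.1 (Mixed Logit).** As in Fox et al. (2011) and FSST's simulations, let $Z=(Y,W)$, where $Y\in\{0,1\}$ is a purchase and $W$ is a price. Set
$$f_h(1,w)=1-f_h(0,w)=\{1+\exp(-c_{0h}-c_{1h}w)\}^{-1},\qquad |c_{0h}|\vee|c_{1h}|\le\bar c .$$
The price is uniform either on $[0,2]$ or on any number of equally spaced points from $0$ to $2$. Each value of the distribution function of the price elasticity has the form $a'x$, so a region for $x$ yields a band for that function. ■

**Example 2.2 (Normal Means).** Let $f_h$ be the $N(\theta_h,I_q)$ density, with $q$ fixed and $\|\theta_h\|_2\le\bar c$. This is the basic empirical Bayes model. A region for $x$ yields simultaneous intervals for all prior probabilities and posterior means. ■

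**Example 2.3 (Finite Tables).** In FSST's treatment effect, duration, and revealed preference examples, a type specifies a discrete outcome for each value of an exogenous variable. Then $f_h$ is a column of zeros and ones in $A$. ■

## 3 Geometry of the Fitted Face

Let $K$ be a polytope in a Euclidean space with $0\in K$, and let $\Pi_K$ denote projection onto $K$. For a point $\xi$, set
$$\Delta\equiv\Pi_K(\xi),\qquad H\equiv\langle\xi-\Delta,\Delta\rangle\geq0,\qquad S\equiv\|\Delta\|_2^2,\tag{3}$$
and let $k$ be the dimension of the face of $K$ whose relative interior contains $\Delta$. If $\xi$ is normal with identity variance, the likelihood ratio statistic for a zero mean against a mean in $K$ is
$$\|\xi\|_2^2-\|\xi-\Delta\|_2^2=2H+S.$$

The first identity removes $k$ from expectations. Write $\xi=y+\eta$. For $b>0$, let $\Delta_b\equiv\Pi_K(\xi/b)$ and
$$\Theta_b\equiv\big(\langle\xi-b\Delta_b,\Delta_b\rangle,\ \|\Delta_b\|_2^2,\ \langle\eta-(b-1)\Delta_b,\Delta_b\rangle\big).$$
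In particular, $\Theta_1=(H,S,J)$ with $J\equiv\langle\eta,\Delta\rangle$.

**Lemma 3.1.** *Let $y$ be fixed and $\eta\sim N(0,\rho I)$ with $\rho>0$. For every $b>0$ and measurable $F\geq0$,*
$$E\Big[b^{k}\exp\Big\{-\frac{(b-1)J}{\rho}-\frac{(b-1)^2S}{2\rho}\Big\}F(\Theta_1)\Big]=E[F(\Theta_b)].$$

The underlying change of variables is of the kind used to prove Steiner formulas; compare McCoy and Tropp (2014). Since $y$ is arbitrary, the lemma can be applied conditionally on non-Gaussian data.

The second identity yields a p-value for the Gaussian experiment. For integers $j\geq0$, define
$$\pi_j(H,S)\equiv\frac{\int_1^\infty t^jw(t)\,dt}{\int_0^\infty t^jw(t)\,dt},\qquad w(t)\equiv\exp\Big\{(1-t)H+\frac{(1-t^2)S}2\Big\},\tag{4}$$
with $\pi_j(0,0)\equiv1$. Also set $\pi_{-1}\equiv0$. These functions are continuous on $\mathbf R^2_+$ and nondecreasing in $j$.

**Theorem 3.1.** *If $\xi\sim N(0,I)$, then for every polytope $K\ni0$ and every $\alpha\in(0,1)$,*
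$$P(\pi_k(H,S)\le\alpha)\le\alpha\le P(\pi_{k-1}(H,S)\le\alpha).\tag{5}$$
*Moreover, $\pi_j(H,S)\le\bar F_{2j+2}(2H+S)$ for $j\geq0$, where $\bar F_\nu$ is the $\chi^2_\nu$ survival function.*

Stein's lemma gives $E[k]=E[H+S]$, as in Meyer and Woodroofe (2000). The proof of (5) refines this equality one value of $k$ at a time. It combines a polyhedral form of Piola's identity, that cofactor matrices are divergence free, with a test function modeled on Chen (1975).

## 4 The Test

### 4.1 The Test Statistic

Let $\hat x$ maximize $\sum_i\log f_x(Z_i)$ over $\mathbb X$, and write $\hat f\equiv f_{\hat x}$. Fix any $\sigma>0$ and set $\varsigma^2\equiv1+\sigma^2$. Draw i.i.d. standard normal variables $g_1,\dots,g_n$ independently of the data, and let $\tilde x$ minimize
$$\mathrm{RSS}_n(x)\equiv\frac1{\varsigma^2}\sum_{i=1}^n\Big(2+\sigma g_i-\frac{f_x(Z_i)}{\hat f(Z_i)}\Big)^2$$
over $\mathbb X$. With $\sigma=0$, this is the Newton step of Wang (2007), and $\hat x$ solves it. Adding noise to smooth a selection event is a device also used by Tian and Taylor (2018).

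Let $\hat m$ be the smallest number of positive coordinates in a minimizer, and let $\hat k\equiv\hat m-1$. Our statistic and its two components are
$$T_n(x)\equiv\mathrm{RSS}_n(x)-\mathrm{RSS}_n(\tilde x),$$
$$S_n(x)\equiv\frac1{\varsigma^2}\sum_{i=1}^n\Big(\frac{f_{\tilde x}(Z_i)-f_x(Z_i)}{\hat f(Z_i)}\Big)^2,\qquad H_n(x)\equiv\frac{T_n(x)-S_n(x)}2 .$$
Almost surely, these functions are constant on $\mathbb X^\star(P)$. We fix $x_0\in\mathbb X^\star(P)$ and write $T_n,S_n,H_n$ for their values at $x_0$.

This is an instance of Section 3, which we call the *sample experiment*. In it,
$$K=\Big\{\Big(\frac{f_x(Z_i)-f_{x_0}(Z_i)}{\varsigma\hat f(Z_i)}\Big)_{i\le n}:x\in\mathbb X\Big\},\qquad y_i=\frac1\varsigma\Big(2-\frac{f_{x_0}(Z_i)}{\hat f(Z_i)}\Big),\qquad\eta_i=\frac{\sigma g_i}\varsigma,\tag{6}$$
and $\rho=\sigma^2/\varsigma^2$. Then $(k,H,S)=(\hat k,H_n,S_n)$ almost surely.

To see that $k=\hat k$, note that Carathéodory's theorem represents $\Delta$ with $k+1$ types. Given the data and the face, $\Delta$ has a density on that face, so it almost surely lies in no affine hull of $k$ or fewer types. It follows that any minimizer whose active columns are affinely independent has exactly $\hat m$ positive coordinates.

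### 4.2 The Distribution

Everything except $\sigma$ and $\alpha$ may depend on $n$, including $P$, $d$, the types, and the sample space. Our results hold along arbitrary sequences. They are therefore uniform over any class on which the $o(1)$ terms below are uniform. Constants, including those implicit in $\lesssim$, may depend on $\sigma$.

**Assumption 4.1.** *(i) The $Z_i$ are i.i.d. with density $f_{x_0}$ for some $x_0\in\mathbb X$. (ii) There is a set $\mathcal Z_n$ on which $f_{x_0}>0$ and for which $n\max_h\int_{\mathcal Z_n^c}f_h=o(1)$.*

Define
$$v_x\equiv\Big(\frac{f_x}{f_{x_0}}-1\Big)1_{\mathcal Z_n},\qquad\|v\|^2\equiv nE_P[v(Z)^2].$$
Let $\mathcal V\equiv\{v_x:x\in\mathbb X\}$ and $\mathcal V(t)\equiv\{v\in\mathcal V:\|v\|\le t\}$. Let $\mathbb G$ be the centered Gaussian process with covariance $nE_P[u(Z)v(Z)]$.

**Assumption 4.2.** *The number $r\geq1$ satisfies*
$$E\sup_{v\in\mathcal V(r)}\Big|\sum_{i=1}^ng_iv(Z_i)\Big|\le r^2\qquad\text{and}\qquad E\sup_{v\in\mathcal V(r)}|\mathbb G(v)|\le r^2 .$$

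**Assumption 4.3.** *There are $\delta\geq r/\sqrt n$ and $\ell\geq1$ such that:*

*(i) $\|v\|_\infty\le\delta$ for all $v\in\mathcal V(r)$;*

*(ii) either (a) $\ell\geq r^2\log(dn)$, or (b) for each $\epsilon\in(0,n^{-2}]$, the set $\mathcal V(r)$ can be covered by $\exp\{\ell/(n^2\epsilon)\}$ balls of $\|\cdot\|_\infty$-radius $\epsilon$;*

*(iii) $\delta r^2\ell^2=o(1)$.*

Assumption 4.1(ii) lets us discard regions that will not be observed. Assumption 4.2 defines the usual critical radius of least squares theory, and $r^2$ acts as an effective number of parameters. Assumption 4.3 is the substantive restriction. Under alternative (a) it requires $\delta r^6\log^2(dn)\to0$, with no smoothness or rank condition. Under alternative (b) it does not involve $d$.

**Remark 4.1.** In Example 2.3, suppose there are $p$ cells, each with probability of order $1/p$. Whatever $A$ is, we may take $r^2=p$, $\delta\lesssim p/\sqrt n$, and $\ell\lesssim p\log n$. Hence $p^8\log^4(n)/n\to0$ suffices. We have not tried to optimize this worst case, since our interest is in models where $r^2$ is much smaller than $p$. ■

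The *Gaussian experiment* is the following instance of Section 3. The space is the span of $\mathcal V$ with norm $\|\cdot\|/\varsigma$, the polytope is $\mathcal V$, and $y\sim N(0,(1-\rho)I)$ is independent of $\eta\sim N(0,\rho I)$. We mark its quantities with the superscript $\circ$ and set
$$\kappa\equiv1+E[k^\circ]=1+E[H^\circ+S^\circ].$$

**Theorem 4.1.** *Let Assumptions 4.1–4.3 hold. Then $\hat m=O_P(r^2)$, the vectors*
$$\frac{(\hat k,H_n,S_n)-E[(k^\circ,H^\circ,S^\circ)]}{\sqrt\kappa}\qquad\text{and}\qquad\frac{(k^\circ,H^\circ,S^\circ)-E[(k^\circ,H^\circ,S^\circ)]}{\sqrt\kappa}$$
*are tight, and the bounded Lipschitz distance between their distributions tends to zero.*

### 4.3 The Critical Value

Let $\chi^2_{\nu,1-\alpha}$ denote the $1-\alpha$ quantile of $\chi^2_\nu$. Define the regions
$$\mathbb C_n\equiv\{x\in\mathbb X:T_n(x)\le\chi^2_{2\hat m,1-\alpha}\},\qquad\mathbb C^\star_n\equiv\{x\in\mathbb X:\pi_{\hat k}(H_n(x),S_n(x))>\alpha\},$$
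and the test $\phi_n\equiv1\{\mathbb C_n\cap\mathbb X_0=\emptyset\}$. Theorem 3.1 gives $\tilde x\in\mathbb C_n^\star\subseteq\mathbb C_n$.

The region $\mathbb C_n$ adds one convex quadratic constraint to $\mathbb X$. Each endpoint of an interval for $a'x$ is therefore the value of one convex program. No bootstrap or grid search is needed.

**Theorem 4.2.** *Let Assumptions 4.1–4.3 hold, with $\sigma>0$ and $\alpha\in(0,1)$ fixed.*

*(i) $\liminf_nP(\mathbb X^\star(P)\subseteq\mathbb C_n^\star)\geq1-\alpha$. The same holds for $\mathbb C_n$, and $\limsup_nE_P[\phi_n]\le\alpha$ under $\mathsf H_0$.*

*(ii) $\liminf_nP(\pi_{\hat k-1}(H_n,S_n)\le\alpha)\geq\alpha$.*

*(iii) If $\hat m\to\infty$ in probability, then $P(\mathbb X^\star(P)\subseteq\mathbb C_n^\star)\to1-\alpha$ and*
$$\frac{H_n+S_n-\hat m}{\sqrt{\hat m+S_n}}\ \overset{d}{\longrightarrow}\ N(0,1).$$

Part (ii) says that $\mathbb C_n^\star$ is conservative by at most one degree of freedom. Part (iii) gives a pivotal limit in the regime where the likelihood ratio diverges.

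A count of free weights would suggest $\hat m-1$ degrees of freedom for $T_n$. That count ignores the search among types. The next result shows that the search can use up all of the difference.

**Theorem 4.3.** *Let $c(\cdot)$ be nondecreasing, with $c(m)<\chi^2_{2m,1-\alpha}$ for some $m\geq1$. There is a sequence of models satisfying Assumptions 4.1–4.3, and a true hypothesis $a'x=\gamma$, such that*
$$\liminf_nP\Big(\min_{x\in\mathbb X:\,a'x=\gamma}T_n(x)>c(\hat m)\Big)>\alpha .$$

**Remark 4.2.** Theorem 4.2 fails for $\sigma=0$. Take $p$ equally likely cells, and consider the probability vectors whose chi-squared divergence from the truth is at most $1/n$. Let the types be the truth and, for every possible sample, a maximum likelihood estimator over this ball. For fixed $p$, the assumptions hold by Remark 4.1. Yet $\hat m=1$ always, while the usual quadratic expansion shows that $T_n$ converges in distribution to $\chi^2_{p-1}-(\chi_{p-1}-1)_+^2$. The limiting rejection probability is close to one when $p$ is large. ■

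### 4.4 Extensions

#### 4.4.1 The Ordinary Likelihood Ratio

Let $\mathrm{LR}_n\equiv2\sum_i\log\{\hat f(Z_i)/f_{x_0}(Z_i)\}$, and let $\Phi$ be the standard normal distribution function.

**Corollary 4.1.** *Let Assumptions 4.1–4.3 hold. For every $\epsilon>0$,*
$$\limsup_nP\big(\mathrm{LR}_n>(1+\sigma^2)\chi^2_{2\hat m,1-\alpha}\big)\le\alpha+\epsilon+2\Phi\Big(-\frac{\epsilon}{2\sigma}\Big).$$

With $\epsilon=\sqrt\sigma$, the bound tends to $\alpha$ as $\sigma\downarrow0$. In this version the noise affects only the critical value.

#### 4.4.2 Length of the Intervals

Let $\omega_a(t)\equiv\max\{a'x:x\in\mathbb X,\ \|v_x\|\le t\}$. In Examples 2.1 and 2.2, with the sets $\mathcal Z_n$ used in the proof of Theorem 5.1, $\omega_a(0)$ is the upper endpoint of the identified set for $a'x$.

**Corollary 4.2.** *Let Assumptions 4.1–4.3 hold. There is a random variable $\hat R=O_P(r)$ such that, for all $a\in\mathbf R^d$,*
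$$\max_{x\in\mathbb C_n}a'x-\omega_a(0)\le\hat R\,\{\omega_a(1/4)-\omega_a(0)\}.$$
*Conversely, any upper confidence limit for $a'x$ that has level $1-\alpha$ at every $x\in\mathbb X$ is at least $\omega_a(1/4)$ with $P$-probability at least $3/4-\alpha-o(1)$.*

## 5 Mixed Logit and Normal Mixtures

**Theorem 5.1.** *For all sufficiently large $n$, Assumptions 4.1–4.3 hold in Example 2.1 with $r^2\lesssim\log n$, and in Example 2.2 with $r^2\lesssim(\log n/\log\log n)^q$. The constants and the $o(1)$ terms depend only on $\bar c$ and $q$.*

Theorem 4.2 and its corollaries therefore hold in these models uniformly over the number of types, their locations, and their weights. In the mixed logit they are also uniform over the number of prices. In particular, each observation may have its own price.

**Remark 5.1.** Since $d$ is unrestricted, the true mixing distribution may be any distribution on the bounded parameter set. Round it to a grid of mesh $o(1/n)$. In both examples this changes the law of the sample by $o(1)$ in total variation, so the region covers the rounded distribution. To cover the mean of a function of the type, use its supremum over each grid cell for the upper endpoint and its infimum for the lower endpoint. ■

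## Appendix

We use a standard description of $\Pi_K$. The points that project into the relative interior of a given face form, after closure, a full-dimensional polyhedron, which we call a cell. The cells cover the space and have disjoint interiors. On each cell, $\Pi_K$ is affine. Its linear part $Q$ is the orthogonal projection onto the directions of the face, so $Q$ has rank $k$ and $Q(\xi-\Delta)=0$. Consequently,
$$\nabla H=(I-Q)\Delta,\qquad\nabla S=2Q\Delta.\tag{A.1}$$

*Proof of Lemma 3.1:* A point $v\in K$ equals $\Delta_b$ if and only if $y+\eta-bv$ lies in the normal cone of $K$ at $v$. Let $\mathcal T(\eta)\equiv\eta+(b-1)\Delta_1(\eta)$. Then
$$y+\mathcal T(\eta)-b\Delta_1(\eta)=y+\eta-\Delta_1(\eta),$$
so $\Delta_b(\mathcal T(\eta))=\Delta_1(\eta)$ and $\Theta_b(\mathcal T(\eta))=\Theta_1(\eta)$.

The same characterization shows that $\eta\mapsto\eta-(b-1)\Delta_b(\eta)$ is the inverse of $\mathcal T$. Thus $\mathcal T$ is a piecewise affine bijection with Jacobian $\det(I+(b-1)Q)=b^k$. The ratio of the $N(0,\rho I)$ densities at $\mathcal T(\eta)$ and at $\eta$ is the exponential in the statement. Changing variables in $E[F(\Theta_b)]$ gives the result. ■

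*Proof of Theorem 3.1:* **Step 1** (Integration by parts). For $j\geq0$, set
$$M_j\equiv1\{k=j+1\}Q+1\{k=j\}(I-Q).$$
We claim that every bounded Lipschitz vector field $u$ satisfies
$$E[\operatorname{tr}(M_j\nabla u)]=E[\langle\xi,M_ju\rangle].\tag{A.2}$$

Apply the divergence theorem on each cell to $M_ju$ times the normal density. It suffices to show that $M_j\nu$ is the same on both sides of a wall between two cells, where $\nu$ is a unit normal to the wall.

Let $Q_1,Q_2$ be the two projections, with ranks $k_1\geq k_2$. Continuity of $\Pi_K$ forces $Q_1-Q_2$ to vanish on $\nu^\perp$. By symmetry and taking traces,
$$Q_1-Q_2=(k_1-k_2)\nu\nu'.$$
If $k_1=k_2$, there is nothing to prove. Otherwise, since $\nu'Q_1\nu$ and $\nu'Q_2\nu$ lie in $[0,1]$, we have $k_1=k_2+1$, $Q_1\nu=\nu$, and $Q_2\nu=0$. Then $M_j\nu=1\{k_2=j\}\nu$ on both sides. This proves (A.2).

**Step 2** (Test functions). Both probabilities in (5) are right continuous in $\alpha$. We may therefore assume that $\alpha$ is not an atom of any $\pi_j(H,S)$. Define
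$$I_j^-\equiv\alpha\int_0^1t^jw(t)\,dt,\qquad I_j^+\equiv(1-\alpha)\int_1^\infty t^jw(t)\,dt,\qquad F_j\equiv\min\{I_j^-,I_j^+\}.$$
Then $\pi_j\le\alpha$ if and only if $I_j^+\le I_j^-$. The set $\{\pi_j\geq\alpha\}\subset\mathbf R^2_+$ is bounded, and $\{\pi_j\le\alpha\}$ is bounded away from the origin. Hence $F_j$ is bounded and Lipschitz. It is continuously differentiable wherever $\pi_j\neq\alpha$.

Put $S_1\equiv\|Q\Delta\|_2^2$, $S_0\equiv S-S_1$, and $F_{-1}\equiv0$. Apply (A.2) to $u=F_j(H,S)\Delta$, use (A.1), and sum over $j$. This gives $E[\Lambda]=0$, where
$$\Lambda\equiv HF_k+S_0(F_k-\partial_HF_k)+S_1(F_{k-1}-2\partial_SF_{k-1})-kF_{k-1}.$$

For either sign, differentiation under the integral gives
$$I_j^\pm-\partial_HI_j^\pm=I_{j+1}^\pm,\qquad I_j^\pm-2\partial_SI_j^\pm=I^\pm_{j+2}.$$
Integrating the derivative of $t^kw(t)$ gives
$$HI_k^++SI_{k+1}^+-kI_{k-1}^+=1-\alpha\qquad\text{if }(H,S)\neq(0,0),\tag{A.3}$$
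$$HI_k^-+SI_{k+1}^--kI_{k-1}^-=-\alpha\qquad\text{if }k\geq1.\tag{A.4}$$
Terms multiplied by $k$ or $S_1$ are absent when $k=0$.

**Step 3** (Bounds on $\Lambda$). If $\pi_k<\alpha$, then $\Lambda=1-\alpha$ by (A.3). If $\pi_{k-1}>\alpha$, then $\Lambda=-\alpha$ by (A.4). In the remaining case, $\pi_{k-1}<\alpha<\pi_k$ and
$$\Lambda=HI_k^-+S_0I_{k+1}^-+S_1I_{k+1}^+-kI_{k-1}^+ .$$
Here $I_j^-\le I_j^+$ for $j\geq k$, so (A.3) yields $\Lambda\le1-\alpha$. The exception is $H=S=0$, but then $k=0$ and $\Lambda=0$. If $k\geq1$, we also have $I_{k-1}^+\le I_{k-1}^-$, so (A.4) yields $\Lambda\geq-\alpha$. If $k=0$, then $\Lambda\geq0$.

In all cases, almost surely,
$$1\{\pi_k\le\alpha\}\le\Lambda+\alpha\le1\{\pi_{k-1}\le\alpha\}.$$
Taking expectations proves (5).

Finally, $w(t)=e^{(1-t)(H+S/2)}e^{(t-t^2)S/2}$. The second factor is at least one on $(0,1)$ and at most one on $(1,\infty)$. Therefore
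$$\pi_j(H,S)\le\pi_j(H+S/2,0)=\bar F_{2j+2}(2H+S).\qquad■$$

## Supplemental Appendix

We prove the results of Sections 4 and 5 first. Lemmas S.1 and S.2 follow, and their proofs do not use those results. The symmetrization and contraction inequalities, Gaussian concentration, and Dudley's entropy bound can be found in Ledoux and Talagrand (1991).

In either experiment, define for $(b,c)\in[1/2,2]^2$
$$V(b,c)\equiv\max_{u\in K}\Big\{\langle y+c\eta,u\rangle-\frac b2\|u\|_2^2\Big\}.\tag{S.1}$$
The unique maximizer is $\Pi_K((y+c\eta)/b)$, and $V$ is convex and differentiable in $(b,c)$. We also write $D_i\equiv1-f_{x_0}(Z_i)/\hat f(Z_i)$.

*Proof of Theorem 4.1:* The bound on $\hat m$ is part of Lemma S.1. In either experiment, set
$$\zeta\equiv\frac{k-(\kappa-1)}{\sqrt\kappa},\qquad U_b\equiv\frac{\Theta_b-E[\Theta_1^\circ]}{\sqrt\kappa}.$$
It suffices to show that $(\zeta,U_1)$ is tight and has the same subsequential limits in both experiments.

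**Step 1** (The Gaussian experiment). Here $\xi=y+\eta$ is standard normal. The Gaussian Poincaré inequality, $\operatorname{Var}F(\xi)\le E\|\nabla F(\xi)\|_2^2$, and (A.1) give
$$\operatorname{Var}H^\circ+\operatorname{Var}S^\circ\lesssim E[S^\circ]\le\kappa.$$
Write $\eta=\rho\xi+\sqrt{\rho(1-\rho)}\,\xi'$, with $\xi'$ an independent standard normal vector. Then
$$J^\circ=\rho(H^\circ+S^\circ)+\sqrt{\rho(1-\rho)}\langle\xi',\Delta\rangle.$$
Thus $E[J^\circ]=\rho(\kappa-1)$ and $\operatorname{Var}J^\circ\lesssim\kappa$. It follows that $U_1^\circ$ is tight.

The optimality conditions for $\Delta_b$ and $\Delta_{b'}$ imply $\langle b'\Delta_{b'}-b\Delta_b,\Delta_b-\Delta_{b'}\rangle\geq0$. Hence
$$\|\Delta_b-\Delta_{b'}\|_2\le\frac{|b-b'|}{b}\|\Delta_{b'}\|_2 .$$
Let $\psi(b)\equiv E\max_{u\in K}\{\langle\xi,u\rangle-b\|u\|_2^2/2\}$. We have $0\le\psi(1)\le\kappa$ and $\psi'(b)=-E\|\Delta_b\|_2^2/2$. By the last display, $|\psi|$, $|\psi'|$, and the Lipschitz constant of $\psi'$ are all $O(\kappa)$ on $[1/4,4]$.

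Since $E[V^\circ(b,c)]=s\psi(b/s)$ with $s=(1-\rho+c^2\rho)^{1/2}$, we conclude that
$$\text{the gradient of }E[V^\circ]\text{ is }O(\kappa)\text{-Lipschitz on }[1/2,2]^2.\tag{S.2}$$

**Step 2** (The law of $U_b$). Fix $|\tau|\le1/4$ and let $b=\exp(\tau/\sqrt\kappa)$. Let $F_n$ and its first three derivatives be bounded uniformly in $n$. We claim that
$$E[F_n(U_b)]-E[F_n(U_b^\circ)]\to0.\tag{S.3}$$

At $(b,1)$, the partial derivatives of $V$ are $\partial_bV=-\|\Delta_b\|_2^2/2$ and $\partial_cV=\langle\eta,\Delta_b\rangle$. Therefore
$$\Theta_b=\big(V+b\,\partial_bV,\ -2\,\partial_bV,\ \partial_cV+2(b-1)\,\partial_bV\big).$$

Fix $\epsilon\in(0,1/4]$ and put $h=\epsilon/\sqrt\kappa$. Obtain $U_{b,\epsilon}$ from $U_b$ by replacing both derivatives with forward difference quotients of step $h$. Define
$$\Gamma\equiv\epsilon^{-1}\{V(b+h,1)+V(b-h,1)+V(b,1+h)+V(b,1-h)-4V(b,1)\}.$$
By convexity, each derivative lies between its backward and forward quotients. Hence $\Gamma\geq0$ and $\|U_b-U_{b,\epsilon}\|_2\lesssim\Gamma$. In either experiment,
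$$|E[F_n(U_b)]-E[F_n(U_{b,\epsilon})]|\lesssim E[\tanh\Gamma].$$

By (S.2), $E[\Gamma^\circ]\lesssim\kappa h^2/\epsilon=\epsilon$. Both $\Gamma$ and $U_{b,\epsilon}$ are affine functions of five values of $V$, with slopes $O(1/\epsilon)$. Lemma S.2 therefore applies to $\tanh\Gamma$ and to $F_n(U_{b,\epsilon})$. The difference in (S.3) is thus $O(\epsilon)+o(1)$, and $\epsilon$ is arbitrary.

Taking $\tau=0$ shows that $U_1$ is also tight in the sample experiment.

**Step 3** (The number of types). With the same $b$, use $E[J^\circ]=\rho(\kappa-1)$ to write
$$k\log b-\frac{(b-1)J}\rho-\frac{(b-1)^2S}{2\rho}=\tau\zeta-l_n(U_1),$$
where
$$l_n(u)\equiv(\kappa-1)(b-1-\log b)+\frac{(b-1)\sqrt\kappa\,u_3}{\rho}+\frac{(b-1)^2(E[S^\circ]+\sqrt\kappa\,u_2)}{2\rho}.$$
This affine function is the same in both experiments. Its coefficients are bounded in $n$, because $|b-1|\lesssim\kappa^{-1/2}$ and $E[S^\circ]\le\kappa$.

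Apply Lemma 3.1 conditionally on $(K,y)$. With $F=1$ it gives $E[e^{\tau\zeta-l_n(U_1)}]=1$. Markov's inequality at $\tau=\pm1/4$ and tightness of $U_1$ show that $\zeta$ is tight in both experiments.

Next let $F\geq0$ be smooth with compact support. Lemma 3.1, applied to $Fe^{l_n}$, gives
$$E[e^{\tau\zeta}F(U_1)]=E[(Fe^{l_n})(U_b)].\tag{S.4}$$
The right side is bounded in $n$. By (S.3), its values in the two experiments differ by $o(1)$.

Consider a subsequence along which $(\zeta,U_1)$ converges in distribution in both experiments. Boundedness of (S.4) at $\tau=\pm1/4$ gives uniform integrability for $|\tau|<1/4$. The two limit laws therefore assign the same value to $E[e^{\tau\zeta}F(U_1)]$ for all such $\tau$ and $F$. A finite measure is determined by its moment generating function near zero, so the two limit laws coincide. ■

*Proof of Theorem 4.2:* Every subsequence has a further subsequence along which $\kappa$ converges in $[1,\infty]$, $E[S^\circ]/\kappa$ converges, and the two vectors in Theorem 4.1 converge to a common limit. It suffices to argue along the latter. We first show that $(\pi_k,\pi_{k-1})$ has a common limit in the two experiments.

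If $\kappa$ has a finite limit, then $(k,H,S)$ has a common limit. The claim follows from continuity of $\pi_j$.

If $\kappa\to\infty$, then $k\to\infty$ in probability and $(k+S)/\kappa$ tends in probability to a positive constant. Since $E[k^\circ]=E[H^\circ+S^\circ]$, the variable
$$z\equiv\frac{k-H-S}{\sqrt{k+S}}$$
has a common limit in the two experiments. Substitute $t=1+u/\sqrt{k+S}$ in (4). For bounded $u$,
$$\log\{t^kw(t)\}=zu-\frac{u^2}2+O\Big(\frac{|u|^3}{\sqrt k}\Big).$$
The left side is concave in $u$. For bounded $z$ and large $k$, the integrand is therefore at most a constant times $e^{-|u|}$. Dominated convergence gives
$$\pi_k=\Phi(z)+o_P(1),\qquad\pi_{k-1}=\Phi(z)+o_P(1),\tag{S.5}$$
which proves the claim.

Denote the common limit by $(\pi,\pi')$. Theorem 3.1 holds at every level, so $P(\pi\le\alpha)\le\alpha\le P(\pi'<\alpha)$ for every $\alpha\in(0,1)$. The portmanteau theorem then gives (i) and (ii).

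If $\hat m\to\infty$ in probability, tightness forces $\kappa\to\infty$. Then $\pi=\pi'$ by (S.5), so $\pi$ is uniform and $z$ is asymptotically standard normal. This proves (iii). ■

*Proof of Theorem 4.3:* Choose $t>0$ with $c(m)<2t<\chi^2_{2m,1-\alpha}$. Let $\epsilon=t/\sqrt{2\log N}$ and
$$K=\operatorname{conv}\{0,\epsilon e_1,\dots,\epsilon e_N\}\subset\mathbf R^N.$$
Let $\xi_{(1)}\geq\xi_{(2)}\geq\cdots$ be the ordered coordinates of $\xi\sim N(0,I_N)$. Since $H+S/2=\max_{u\in K}\{\langle\xi,u\rangle-\|u\|_2^2/2\}$, we have
$$\epsilon\xi_{(1)}-\epsilon^2/2\le H+S/2\le\epsilon(\xi_{(1)})_+.$$
Thus $2H+S\to2t$ in probability as $N\to\infty$.

With probability tending to one, $\Delta$ has coordinates $(\xi_h-s)_+$, where $s>0$ makes them sum to $\epsilon$. On this event, $k+1\le m$ if and only if
$$\sum_{j=1}^mj(\xi_{(j)}-\xi_{(j+1)})\geq\epsilon .$$
By the classical limit theorem for normal extremes, the variables $\sqrt{2\log N}\,j(\xi_{(j)}-\xi_{(j+1)})$, $j\le m$, converge to independent standard exponentials. Hence $P(k+1\le m)\to\bar F_{2m}(2t)>\alpha$. Since $c$ is nondecreasing, we may fix $N$ with $P(2H+S>c(k+1))>\alpha$.

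Now let $f_0$ be uniform on $\{-1,1\}^N$, and let
$$f_h(z)=f_0(z)\Big(1+\frac{\varsigma\epsilon z_h}{\sqrt n}\Big),\qquad 1\le h\le N.$$
Take $f_0$ as the truth, and test that its weight is one. The assumptions hold with $r^2=N$, $\delta=O(n^{-1/2})$, and $\ell=O(\log n)$. For every $n$, the Gaussian experiment is the one just studied.

By Theorem 4.1, $(\hat m,T_n)$ converges in distribution to $(k+1,2H+S)$. The rejection region is open in $\mathbf Z\times\mathbf R$, so the portmanteau theorem gives the result. ■

*Proof of Corollary 4.1:* Let $T^0\equiv2\sum_iD_i+\sum_iD_i^2$. Lemma S.1(a) gives
$$\mathrm{LR}_n=-2\sum_i\log(1-D_i)=T^0+o_P(1).$$
The first-order condition for $\hat x$ gives $\sum_iD_i\geq0$, so $\sum_iD_i^2\le T^0$. Therefore, for a standard normal variable $G$,
$$\varsigma^2T_n\geq\varsigma^2\{\mathrm{RSS}_n(x_0)-\mathrm{RSS}_n(\hat x)\}=T^0+2\sigma\sum_ig_iD_i\geq T^0-2\sigma|G|\sqrt{T^0}.$$
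It follows that $\sqrt{\mathrm{LR}_n}\le\varsigma\sqrt{T_n}+2\sigma|G|+o_P(1)$.

Outside an event of probability $2\Phi(-\epsilon/(2\sigma))+o(1)$, rejection thus implies $\sqrt{T_n}>(\chi^2_{2\hat m,1-\alpha})^{1/2}-\epsilon$. The density of every $\chi_{2m}$ distribution is bounded by one, so this implies $\bar F_{2\hat m}(T_n)\le\alpha+\epsilon$. If $\alpha+\epsilon<1$, the claim follows from Theorem 3.1 and Theorem 4.2(i) at level $\alpha+\epsilon$. Otherwise it is trivial. ■

*Proof of Corollary 4.2:* For $x\in\mathbb C_n$, the objective in (S.1) at $b=c=1$ equals
$$\tfrac12\{\mathrm{RSS}_n(x_0)-\mathrm{RSS}_n(x)\}\geq-\tfrac12\chi^2_{2\hat m,1-\alpha}=-O_P(r^2).$$
Lemma S.1(c) holds for every sufficiently slowly diverging $M$. Hence $\sup_{x\in\mathbb C_n}\|v_x\|=O_P(r)$. Since $\omega_a$ is concave and nondecreasing, we may take $\hat R=1\vee4\sup_{x\in\mathbb C_n}\|v_x\|$.

For the converse, let $x$ attain $\omega_a(1/4)$. By Assumption 4.1(ii),
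$$n\int(\sqrt{f_x}-\sqrt{f_{x_0}})^2\le\|v_x\|^2+o(1).$$
The laws of the sample under $x$ and $x_0$ are therefore within $1/4+o(1)$ in total variation. Under $x$, the confidence limit is at least $a'x$ with probability at least $1-\alpha$. ■

*Proof of Theorem 5.1:* **Step 1** (A sufficient condition). Suppose there are nested linear spaces $\mathcal S_j$, $j\geq j_n$, with $\dim\mathcal S_j\lesssim j^q$ and $j_n\lesssim\log n$, such that:

(A) each $v_x$ is within $n^{-3}2^{j_n-j}$ of $\mathcal S_j$ in $\|\cdot\|_\infty$;

(B) $\|u\|_\infty\le n^{-1/2+o(1)}\|u\|$ for all $u\in\mathcal S_{j_n}$.

Consider either process in Assumption 4.2. By the Cauchy–Schwarz inequality, its expected supremum over a $\|\cdot\|$-ball of radius $t$ in an $N$-dimensional space is at most $t\sqrt N$. Put $N=\dim\mathcal S_{j_n}$ and $r=3\sqrt N$.

The approximations of $\mathcal V(r)$ in $\mathcal S_{j_n}$ contribute at most $(r+1)\sqrt N$. The remainders contribute at most $n^{-2}$ to the first process. For the second, summing over successive approximations bounds their contribution by a constant times
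$$\sum_{j\geq j_n}n^{-5/2}2^{j_n-j}j^{q/2}=o(1).$$
Thus Assumption 4.2 holds. By (A) and (B), we may take $\delta=n^{-1/2+o(1)}$.

For $\epsilon\le n^{-2}$, put $t=1/(n^2\epsilon)$ and $j=j_n+\lceil\log_2t\rceil$. Then $\mathcal V(r)$ is within $\epsilon/2$ of the $\|\cdot\|_\infty$-unit ball of $\mathcal S_j$. Its log covering number is at most a constant times
$$j^q\log(6/\epsilon)\lesssim t(\log n)^{q+1}.$$
Hence Assumption 4.3 holds under alternative (b), with $\ell\lesssim(\log n)^{q+1}$.

To verify (A) and (B), we use three classical facts. If a polynomial of degree $j$ is bounded by one on $[-1,1]$, then its derivative is bounded there by $j^2$ (Markov), and its absolute value at $|s|\geq1$ is at most $(2|s|)^j$ (Chebyshev). A function that is analytic and bounded by one on a fixed complex neighborhood of an interval can be uniformly approximated on that interval by polynomials of degree $j$ with error $Ce^{-cj}$ (Bernstein).

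**Step 2** (Mixed logit). Let $\mathcal Z_n$ be the support of $Z$. All $f_h$ are bounded below by a positive constant. Also, $f_h(1,\cdot)$ is analytic and bounded by one on $|\operatorname{Im}w|<\pi/(2\bar c)$.

Let $\mathcal S_j$ consist of the functions $(2y-1)u(w)/f_{x_0}(y,w)$, where $u$ is a polynomial of degree at most $Cj$. For large $C$, Bernstein's theorem gives (A) with $q=1$ and $j_n\asymp\log n$.

If the number of prices is at most a large constant times $j_n^2$, each price has probability $\gtrsim j_n^{-2}$, and (B) follows. Otherwise, Markov's inequality shows that $|u|$ is at least half its maximum on an interval of length $\gtrsim j_n^{-2}$. This interval has probability $\gtrsim j_n^{-2}$, and (B) again follows.

**Step 3** (Normal means). Let $\mathcal Z_n=[-L_n,L_n]^q$ with $L_n=\bar c+2\sqrt{\log n}$. Assumption 4.1(ii) follows from the normal tail bound.

Let $\varphi$ be the $N(0,I_q)$ density. Let $\mathcal S_j$ consist of the functions $u\varphi1_{\mathcal Z_n}/f_{x_0}$, where $u$ is a polynomial of total degree at most $j$. On $\mathcal Z_n$, we have $|\theta_h'z|\le t_n\equiv\sqrt q\,\bar cL_n$, and so $|\log(\varphi/f_{x_0})|=o(\log n)$.

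Expand $f_h/\varphi=\exp(\theta_h'z-\|\theta_h\|_2^2/2)$ to order $j$. For $j\geq et_n$, the error is at most $e^{t_n}(et_n/j)^j$. With $j_n=\lceil8\log n/\log\log n\rceil$ and $j\geq j_n$, this is at most $n^{-4+o(1)}2^{j_n-j}$. Thus (A) holds.

Let $\mathcal B=[-\sqrt{j_n},\sqrt{j_n}]^q$, which lies in $\mathcal Z_n$ for large $n$. On $\mathcal B$ we have $\varphi^2/f_{x_0}\geq n^{-o(1)}$. For $u$ of degree at most $j_n$, Markov's inequality in each coordinate gives $\int_{\mathcal B}u^2\geq j_n^{-C}\max_{\mathcal B}u^2$. Chebyshev's bound along lines through the origin gives
$$\max_{\mathcal Z_n}|u|\le\Big(\frac{2L_n}{\sqrt{j_n}}\Big)^{j_n}\max_{\mathcal B}|u|=n^{o(1)}\max_{\mathcal B}|u|.$$
Together these bounds prove (B). ■

For the auxiliary lemmas, choose any $M\to\infty$ such that $M\le\log n$ and $M^9\delta r^2\ell^2\to0$. Put $R\equiv Mr$. Since $\mathcal V$ is convex and contains zero, $\mathcal V(R)\subseteq M\mathcal V(r)$. Assumption 4.1(ii) implies that all $Z_i$ lie in $\mathcal Z_n$ with probability tending to one, and that
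$$n\sup_{v\in\mathcal V}|E_P[v(Z)]|=o(1).\tag{S.6}$$

When all $Z_i$ lie in $\mathcal Z_n$, the objective in (S.1) is a concave function $\mathbb M$ of $v\in\mathcal V$. By (6),
$$\varsigma^2\mathbb M(v)=\sum_i\Big\{(1+D_i+c\sigma g_i)(1-D_i)v(Z_i)-\frac b2(1-D_i)^2v(Z_i)^2\Big\}.$$
Its counterpart in the Gaussian experiment satisfies
$$\varsigma^2\mathbb M^\circ(v)=\mathbb G(v)+c\sigma\mathbb G'(v)-\frac b2\|v\|^2,$$
where $\mathbb G'$ is an independent copy of $\mathbb G$. We also define $\tilde{\mathbb M}$ by
$$\varsigma^2\tilde{\mathbb M}(v)\equiv\sum_i(1+c\sigma g_i)v(Z_i)-\frac b2\|v\|^2 .$$

**Lemma S.1.** *Let Assumptions 4.1–4.3 hold, and let $(b,c)$ be any sequence in $[1/2,2]^2$.*

*(a) With probability tending to one, $\max_i|D_i|\le2M\delta$ and $\sum_iD_i^2\le8R^2$.*

*(b) $\sup_{v\in\mathcal V(R)}|\mathbb M(v)-\tilde{\mathbb M}(v)|=o_P(1)$.*

*(c) With probability tending to one, $\mathbb M(v)\vee\mathbb M^\circ(v)\le-R^2/(8\varsigma^2)$ for all $v\in\mathcal V$ with $\|v\|\geq R$.*

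*(d) There is a constant $C$ such that, with probability tending to one, each of $\mathbb M$ and $\mathbb M^\circ$ has a maximizer $v_x\in\mathcal V(R)$ with at most $CR^2$ positive weights. Moreover, $\hat m=O_P(r^2)$.*

*Proof:* Rademacher averages are bounded by a constant times Gaussian averages. Symmetrization, Assumption 4.2, and (S.6) therefore give
$$\sup_{v\in\mathcal V(R)}\Big\{\Big|\sum_iv(Z_i)\Big|+\Big|\sum_ig_iv(Z_i)\Big|+|\mathbb G(v)|+|\mathbb G'(v)|\Big\}=O_P(Mr^2)=o_P(R^2).\tag{S.7}$$
The square function is $2M\delta$-Lipschitz on $[-M\delta,M\delta]$. Symmetrization and contraction thus give
$$\sup_{v\in\mathcal V(R)}\Big|\sum_iv(Z_i)^2-\|v\|^2\Big|=O_P(M^2\delta r^2)=o_P(1).\tag{S.8}$$

The log likelihood ratio $\sum_i\log(1+v(Z_i))$ is concave in $v$ and vanishes at zero. Recall that $\log(1+s)\le s-s^2/4$ for $|s|\le1/2$. By (S.7) and (S.8), with probability tending to one the log likelihood ratio is negative at every $v\in\mathcal V$ with $\|v\|=R$. On that event, $v_{\hat x}\in\mathcal V(R)$. Since $D_i=v_{\hat x}(Z_i)/(1+v_{\hat x}(Z_i))$, part (a) follows from (S.8).

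The difference $\varsigma^2(\mathbb M-\tilde{\mathbb M})$ equals
$$-\sum_iD_i^2v(Z_i)-c\sigma\sum_ig_iD_iv(Z_i)-\frac b2\Big\{\sum_i(1-D_i)^2v(Z_i)^2-\|v\|^2\Big\}.$$
By (a) and (S.8), the first and last terms are $O_P(M^3\delta r^2)$ uniformly on $\mathcal V(R)$. For the middle term, condition on the data and apply contraction to the coefficients $D_i$. Its supremum is then $O_P(M^2\delta r^2)$. This proves (b).

For $\|v\|=R$, part (c) follows from (b), (S.7), and $b\geq1/2$. It extends to $\|v\|>R$ because both objectives are concave and vanish at zero. In particular, all their maximizers lie in $\mathcal V(R)$ with probability tending to one.

For (d), work in either experiment. Let $u$ be the maximizer in (S.1), and let $k'$ be the dimension of its face. Apply Lemma 3.1 to the pair $(y/b,c\eta/b)$, with $F=1$ and with the lemma's parameter $b$ equal to two. Markov's inequality yields
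$$k'\lesssim|\langle\eta,u\rangle|+\|u\|_2^2+O_P(1).$$
The preceding bounds give $|\langle\eta,u\rangle|=o_P(R^2)$ and, with probability tending to one, $\|u\|_2^2\le2R^2$. Hence $k'+1\le CR^2$ with probability tending to one. Carathéodory's theorem provides the required $x$.

At $b=c=1$, this shows that $P(\hat m\le CM^2r^2)\to1$. Since $M$ may diverge arbitrarily slowly, $\hat m=O_P(r^2)$. ■

**Lemma S.2.** *Let Assumptions 4.1–4.3 hold. Let $\mathbf V$ and $\mathbf V^\circ$ collect the values of (S.1) in the two experiments at five nonrandom points of $[1/2,2]^2$, which may depend on $n$. If $F_n:\mathbf R^5\to\mathbf R$ and its first three derivatives are bounded uniformly in $n$, then*
$$E[F_n(\mathbf V)]-E[F_n(\mathbf V^\circ)]\to0 .$$

*Proof:* **Step 1** (Discretization). Let $m=\lceil CR^2\rceil$. Under alternative (a) of Assumption 4.3, let $\mathcal W$ consist of those $v_x\in\mathcal V(R)$ for which $x$ has at most $m$ positive weights. Under alternative (b), let $\mathcal W=\mathcal V(R)$. By Lemma S.1(d), with probability tending to one all the maxima are attained in $\mathcal W$.

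Put $\epsilon_0=2M/n^2$ and $L=C'M^2\ell$ for a large constant $C'$. For every $\epsilon\le\epsilon_0$, the set $\mathcal W$ contains a $\|\cdot\|_\infty$-net of radius $\epsilon$ whose log cardinality is at most $L\epsilon_0/\epsilon$. Under (a), this holds because $\mathcal W$ lies in the unit balls of at most $d^m$ spaces of dimension at most $m$, which gives the bound $m\log(3d/\epsilon)$. Under (b), rescale the assumed cover by $M$ and move its centers into $\mathcal W$.

Let $\mathcal W_0$ be such a net at radius $\epsilon_0$. Dudley's bound gives
$$E\sup_{v,v'\in\mathcal W:\,\|v-v'\|_\infty\le\epsilon_0}|\mathbb G(v)-\mathbb G(v')|\lesssim\sqrt n\int_0^{\epsilon_0}\sqrt{L\epsilon_0/\epsilon}\,d\epsilon=2\epsilon_0\sqrt{nL}=o(1).$$
The last step uses $\ell=o(n^{1/4})$, which follows from $\delta\geq n^{-1/2}$ and Assumption 4.3(iii). Over the same pairs, the linear term in $\tilde{\mathbb M}$ changes by $O_P(n\epsilon_0)$, and $\|v\|^2$ changes by $O(n\epsilon_0)$. Both changes vanish.

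By Lemma S.1(b), at each of the five points,
$$V=\max_{\mathcal W_0}\tilde{\mathbb M}+o_P(1),\qquad V^\circ=\max_{\mathcal W_0}\mathbb M^\circ+o_P(1).$$

**Step 2** (Replacement). We use Lindeberg's method with a smoothed maximum, as in Chatterjee (2006) and Chernozhukov, Chetverikov and Kato (2013). Let $\lambda=ML$. Replacing $\max_vs_v$ with $\lambda^{-1}\log\sum_{v\in\mathcal W_0}e^{\lambda s_v}$ changes each value by at most $L/\lambda=1/M$.

After this replacement, we must compare $E[\Psi(\sum_iX_i)]$ with $E[\Psi(\sum_iX_i^\circ)]$. Here $\Psi$ is $F_n$ composed with the five smoothed maxima, and
$$X_i\equiv\big(v(Z_i),\,g_iv(Z_i)\big)_{v\in\mathcal W_0}.$$
The $X_i^\circ$ are independent centered Gaussian vectors with the same uncentered second moments as $X_i$. Their sum has the law of $(\mathbb G,\mathbb G')$ on $\mathcal W_0$.

Replace the summands one at a time, expanding $\Psi$ to second order around the sum of the others. The gradient of $\Psi$ has bounded $\ell_1$ norm, so the first-order terms sum to $o(1)$ by (S.6). The second-order terms cancel.

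It remains to bound the remainders. Along a direction, the first three derivatives of a smoothed maximum are the first three cumulants of that direction under the weights proportional to $e^{\lambda s_v}$, multiplied by $1$, $\lambda$, and $\lambda^2$. By Hölder's inequality, the third derivative of $\Psi$ along $X$ is at most $C\lambda^2$ times a sum of five weighted averages of $|X_v|^3$.

Along the segment of the expansion, the weights change by a factor of at most $e^{C\lambda\|X\|_\infty}$. At its base point they are independent of $X$. Each expected remainder is therefore at most
$$C\lambda^2\max_{v\in\mathcal W_0}E\big[|X_v|^3e^{C\lambda\|X\|_\infty}\big].\tag{S.9}$$

For $X=X_i$, we have $|X_v|\le(1+|g_i|)|v(Z_i)|$, $\|v\|_\infty\le M\delta$, and $\lambda M\delta\to0$. The expectation in (S.9) is thus $O(M\delta R^2/n)$.

For $X=X_i^\circ$, every coordinate has standard deviation at most $R/\sqrt n\le M\delta$. Also,
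$$\lambda M\delta\sqrt L\lesssim M^5\delta\ell^{3/2}\to0.$$
Gaussian concentration then gives $E[e^{2C\lambda\|X\|_\infty}]=O(1)$. By the Cauchy–Schwarz inequality, the expectation in (S.9) is $O((R/\sqrt n)^3)=O(M\delta R^2/n)$.

The remainders therefore sum to $O(\lambda^2M\delta R^2)=O(M^9\delta r^2\ell^2)=o(1)$. ■
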